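\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\newappendix}{\refstepcounter{section}\section*{Appendix \thesection}}

\title{Sharp growth conditions for error density estimation and adaptive tracking
in controlled functional autoregressive models}
\author{Claude}
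\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The innovation density of a functional autoregressive model in $\R^d$ is usually
estimated under the stability condition $\norm{f(x)}\le r\norm x+C$ with $r<1$.
We determine how far this condition can be relaxed when an additive control is
available. The innovations are independent and centered, with a positive Lipschitz
density and a moment of order $m>2$. Over the continuous functions bounded at infinity
by $r\norm x+\gamma\norm x/\log\norm x+C$, consistent estimation is possible if and
only if, in lexicographic order, $(r,\gamma)$ is at most $(2,\pi^2/6)$ for $d=1$, at
most $(1,\pi^2/24)$ for $d=2$, and less than $(1,0)$ for $d\ge3$. When $\gamma=0$,
$r\ne1$ and the derivative of $f$ grows at most like $\norm x^\kappa$ with
$\kappa\ge1$, we also find the optimal almost sure exponent of the regret in adaptive
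tracking. For $d=1$ and $1<r<2$, this exponent is given by an equation in Gamma
functions. It may exceed one, although the density is still estimated at the rate
$n^{-1/3}$ up to logarithms.
\end{abstract}

\section{Introduction}

The noise of a time series model is seen only through residuals, and residuals are
informative only at states where the dynamics has been learned. Results on the noise
distribution therefore come with an assumption that keeps the covariates in a region
where learning is possible. In regression it bears on the design, as in Efromovich
\cite{Ef}. In autoregression it is a stability condition, as in M\"uller, Schick and
Wefelmeyer \cite{MSW}. For the model $X_{n+1}=f(X_n)+\eps_{n+1}$ in $\R^d$, Hilgert and
Portier \cite{HP} assume, among other things, that
\begin{equation}\label{stab}
\norm{f(x)}\le r\norm x+C_f\qquad\text{with } r<1 .
\end{equation}
They bound the average prediction error of a kernel estimator of $f$, and deduce the
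strong uniform consistency of a kernel density estimator (KDE) built on the residuals.
Their analysis of the estimator of $f$ is adapted from the work of Portier and Oulidi
\cite{PO} on the controlled model
\begin{equation}\label{model}
X_{n+1}=f(X_n)+U_n+\eps_{n+1}\qquad(n\ge0),
\end{equation}
in which $U_n$ is chosen from the past observations. The KDE in closed loop was studied
by Bercu and Portier \cite{BP} for linear models.

One main reason for controlling a system is that it is unstable. It is thus natural to
ask what replaces (\ref{stab}) in model (\ref{model}). How fast may the unknown $f$
grow if the noise density is to be recovered, and what is then the smallest achievable
prediction error?

Limits of feedback are known for other classes of functions. Guo \cite{Guo} found the
critical growth exponent $4$ for a scalar model with one unknown parameter, see also
Liu and Li \cite{LL}. Xie and Guo \cite{XG} found the critical Lipschitz constant
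$3/2+\sqrt2$ for scalar nonparametric models with worst case bounded disturbances.
Higher order and vector versions are considered by Zhang and Guo \cite{ZG} and Liu
\cite{Liu}. These nonparametric results rest on a global bound for the increments of
$f$, which allows extrapolation. A growth bound gives no such information, as the
function $rx\sin x$ shows. To our knowledge, neither question above has been answered
under a growth bound.

\bigskip

Our first result concerns the prediction errors $\pi_n$ made by the controller. We
suppose that $\norm{\nabla f(x)}=O(\norm x^\kappa)$ with $\kappa\ge1$, and that the
noise is centered, with a positive Lipschitz density and a moment of order $m>2$. For
every $d$, every $r\ne1$ and $1\le\ell\le2$, Theorem \ref{thmpred} gives the best
almost sure growth exponent of $\sum_{i<n}\norm{\pi_i}^\ell$. For $d=1$, $1<r<2$ and
$\ell=2$, it equals
\[
\max\Big\{\frac13\,,\ \frac{2+2\kappa/q}{m+\kappa}\Big\},\quad\text{where } q\in(0,1)
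\text{ solves }\ r^q\,\Gamma\Big(\frac{1+q}2\Big)\Gamma\Big(1-\frac q2\Big)=\sqrt\pi .
\]

Our second result, Theorem \ref{thmcons}, is a necessary and sufficient condition for
consistent estimation of the noise density when $f$ is only known to be continuous. The
critical growth is
\[
2|x|+\frac{\pi^2}6\frac{|x|}{\log|x|}\quad(d=1),\qquad
\norm x+\frac{\pi^2}{24}\frac{\norm x}{\log\norm x}\quad(d=2),\qquad
\norm x\quad(d\ge3).
\]
It is admissible for $d\le2$ and not for $d\ge3$, where control does not enlarge the
admissible range at all. Theorem \ref{thmrate} shows that the leading constants $2$ and
$1$ remain critical under the above bound on $\nabla f$. Below them, the density is
estimated at the rate known for an observed noise, up to logarithms. This holds even
when no controller can keep its average prediction error bounded over the class.

The gain in low dimension comes from predicting at random in unexplored places,
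according to an equilibrium law of potential theory. The equalizing property of the
arcsine law was used in this way to choose gradient steps by Kalousek \cite{Ka} and by
Altschuler and Parrilo \cite{AP}, and it is the mechanism behind the constant $2$. A
logarithmic criterion also appears in the control capacity of Ranade and Sahai
\cite{RS}. Here we use the whole Riesz family of equilibrium laws, for the controller
and for the least favorable $f$ alike. The second order terms come from drift
computations in the manner of Lamperti \cite{La}, and the equation for $q$ is a minimax
form of the tail equation of Kesten \cite{Ke}. The lower bounds borrow three known
devices: a random system \cite{Guo}, a random mean disguised as noise \cite{WBCL}, and
a prior with infinitely many scales \cite{AGK}.

\bigskip

Section 2 gives the assumptions and the equilibrium laws. Section 3 deals with the
prediction errors and Section 4 with the KDE. The main proofs are in the three
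appendices.

\section{Model assumptions and properties}

The norm is Euclidean, and $X_0=x_0$ is an arbitrary fixed point. Let $r>0$,
$\gamma\in\R$, $m>2$ and $\kappa\ge1$, and put
\[
g(t)=rt+\frac{\gamma t}{\log(e+t)} .
\]

\noindent{\sc Assumption [A1]}. {\it The function $f$ is continuous, and
$\norm{f(x)}\le g(\norm x)+C_f$ for all $x$ and some constant $C_f$.}
\smallskip

\noindent{\sc Assumption [A2]}. {\it The $\eps_n$ are independent, with a common density
$p$ which is positive and Lipschitz, has mean zero and has a finite moment of order
$m$.}
\smallskip

We write $\cF(r,\gamma)$ and $\cP_m$ for the classes so defined. The class
$\cF(r,\gamma)$ increases with $(r,\gamma)$ for the lexicographic order $\preceq$. To
obtain rates, we use a stronger form of [A1], which defines the class $\cF_\kappa(r)$.
\smallskip

\noindent{\sc Assumption [A3]}. {\it The function $f$ belongs to $\cF(r,0)$, is $C^1$,
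and satisfies $\norm{\nabla f(x)}\le C_f(1+\norm x)^\kappa$.}

\begin{example}
Let $d=1$ and $f(x)=a(x)x+b(x)$, where $|a|\le r$ and $a'$, $b$, $b'$ are bounded and
continuous. This is a functional-coefficient model of the type studied by Chen and Tsay
\cite{CT}, and $f\in\cF_1(r)$. For $d=\kappa=1$, the functions used in the lower bounds
of Theorems \ref{thmpred} and \ref{thmrate} are all of this form.
\end{example}

\subsection{Control strategies}

A \emph{strategy} is a sequence of measurable rules $U_n=u_n(\omega,X_0,\dots,X_n)$. The
seed $\omega$ is uniform on $[0,1]$ and independent of the noise, and its digits supply
as many independent random variables as needed. Estimators are also functions of
$(\omega,X_0,\dots,X_n)$. Strategies and estimators may depend on $d$, $r$, $\gamma$,
$m$ and $\kappa$, but not on $f$, $C_f$ or $p$.

\begin{remark}
The negative results below hold for all such strategies. The positive results can be
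achieved without any external seed. Set $U_0=U_1=0$, let $\omega$ be the fractional part
of the first coordinate of $X_1$, and start the strategy at time $2$. The pair
$(\omega,X_2)$ has a density and is independent of the later noise. By Fubini's theorem,
a property that holds almost surely for every initial state is preserved.
\end{remark}

\subsection{Equilibrium laws}

Put $r_1=2$ and $r_d=1$ for $d\ge2$. Put also $\gamma_1=\pi^2/6$ and $\gamma_2=\pi^2/24$.
For $d\le2$ and $-d<q<2-d$, let $\mu_q$ be the law on the unit ball with density
proportional to $(1-\norm\xi^2)^{-(d+q)/2}$. The next identity is classical
\cite{PS,Lan}. We include a short proof.

\begin{proposition}\label{riesz}
For every $a$ with $\norm a\le1$,
\[
\int\norm{a-\xi}^q\,\mu_q(d\xi)=c_q:=\frac{\Gamma((d+q)/2)\,\Gamma(1-q/2)}{\Gamma(d/2)} .
\]
Moreover, as $q\to0$,
\begin{equation}\label{expan}
\log c_q=-q\log r_d+\frac{\gamma_d}{r_d}\,q^2+O(|q|^3).
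\end{equation}
\end{proposition}

\begin{proof}
Use polar coordinates centered at $a$. On a chord $\xi=a+tu$, $t_-<t<t_+$, we have
$1-\norm\xi^2=(t_+-t)(t-t_-)$. Up to a constant, the chord thus contributes
\[
\int_{t_-}^{t_+}w(t)^{-(d+q)/2}\frac{dt}{|t|},\qquad w(t)=\frac{(t_+-t)(t-t_-)}{t^2}.
\]
If $\norm a<1$, each $w>0$ has one positive and one negative preimage, with product
$t_+t_-/(1+w)$. Hence the image of $dt/|t|$ is $dw/(1+w)$. This is also true if
$\norm a=1$, since the only preimage is then $(t_++t_-)/(1+w)$. So the integral does not
depend on $a$. At $a=0$ it is a ratio of Beta integrals, equal to $c_q$. Finally,
$\psi=\Gamma'/\Gamma$ satisfies $\psi(1)-\psi(1/2)=2\log2$, $\psi'(1)=\pi^2/6$ and
$\psi'(1/2)=\pi^2/2$, which gives (\ref{expan}).
\end{proof}

Let $d=1$. The function $q\mapsto\log(r^qc_q)$ is strictly convex on $[0,1]$. It vanishes
at $0$ with slope $\log(r/2)$, and equals $\log r$ at $1$. For $1<r<2$ it therefore has a
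unique zero in $(0,1)$, which we denote by $q(r)$. This number decreases from $1$ to $0$
as $r$ goes from $1$ to $2$.

We also need a logarithmic version in every dimension. For $\theta\in\R^d$, set
$h_0(\theta)=\cos2\pi\theta$ if $d=1$, and
$h_0(\theta)=(\cos2\pi\theta_1,\sin2\pi\theta_1,0,\dots,0)$ if $d\ge2$. Let $\mu_\circ$ be
the law of $h_0(\theta)$ for $\theta$ uniform on $[0,1]^d$. Then
\begin{equation}\label{logpot}
\int\log\norm{w-\zeta}\,\mu_\circ(d\zeta)\ge-\log r_d\qquad(w\in\R^d).
\end{equation}
Indeed, projecting $w$ on the convex hull of the support decreases all the distances.
One then uses that $\log|e^{it}-w|$ has mean zero for complex $|w|\le1$, and that
$2|\cos t-\cos s|=|e^{it}-e^{is}|\,|e^{it}-e^{-is}|$.

\section{Properties of the prediction errors}

Let $(x_n^*)$ be a given bounded reference trajectory. Any control can be written
$U_n=x_{n+1}^*-\widehat f_n$, where $\widehat f_n$ is a prediction of $f(X_n)$. With
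$\pi_n=f(X_n)-\widehat f_n$, the closed loop reads
\[
X_{n+1}-x^*_{n+1}=\pi_n+\eps_{n+1}.
\]
For $1\le\ell\le2$, put $S_n=\sum_{i<n}\norm{\pi_i}^\ell$. For $\ell=1$, $S_n/n$ is the
closed loop version of the average prediction error of \cite{HP}. For $\ell=2$, $S_n$ is
the usual regret, and tracking is called optimal when $S_n=o(n)$.

\subsection{The predictor}\label{secpred}

We treat two cases: $r<1$ with any $d$, and $1<r<2$ with $d=1$. Define the shells
\[
\cS_0=[-1,1)^d,\qquad \cS_k=[-2^k,2^k)^d\setminus[-2^{k-1},2^{k-1})^d\quad(k\ge1).
\]
Divide $\cS_k$ into equal dyadic cubes, called \emph{cells}, whose side lies between
$1/4$ and $1/2$ times $2^{k(1-\kappa)}/(k+1)$. Halving the sides of a cell $j$ times
gives its subcubes of \emph{depth} $j$. A time $t$ is \emph{new} if the cell of $X_t$
contains none of $X_0,\dots,X_{t-1}$.

\begin{itemize}
\item If $t$ is new and $r<1$, set $\widehat f_t=0$. If $t$ is new and $1<r<2$, set
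\[
\widehat f_t=\big(r|X_t|+|X_t|^{1/2}\big)\,\xi_t,
\]
where the $\xi_t$ are independent with law $\mu_{q(r)}$.
\item If $t$ is not new and $X_t\in\cS_k$, consider the subcubes that contain $X_t$ and
an earlier state, and whose depth $j\ge0$ satisfies
\begin{equation}\label{depth}
2^{j(d+2)}\le\max\big(1,\ t\,2^{-k(m+\kappa d)}\big).
\end{equation}
Let $Q_t$ be the smallest one. Then $\widehat f_t$ is the mean of $X_{i+1}-U_i$ over the
times $i<t$ with $X_i\in Q_t$.
\end{itemize}

\subsection{Average prediction error}

Let $\rho_\ell$ be the infimum of the numbers $\rho$ for which some strategy ensures
$S_n=O(n^\rho)$ a.s., for every $f\in\cF_\kappa(r)$ and every $p\in\cP_m$. We set
$\rho_\ell=\infty$ if there is no such $\rho$.

\begin{theorem}\label{thmpred}
Let $\kappa\ge1$, $m>2$ and $1\le\ell\le2$.
\begin{enumerate}
\item[(a)] If $0<r<1$, then
$\displaystyle\rho_\ell=\max\Big\{1-\frac\ell{d+2}\,,\ \frac{\ell+\kappa d}{m+\kappa d}\Big\}$.
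\item[(b)] If $d=1$ and $1<r<2$, then
$\displaystyle\rho_\ell=\max\Big\{1-\frac\ell3\,,\ \frac{\ell+\ell\kappa/q(r)}{m+\kappa}\Big\}$.
\item[(c)] If $d=1$ and $r\ge2$, or if $d\ge2$ and $r>1$, then $\rho_\ell=\infty$.
\end{enumerate}
In cases (a) and (b), the strategy of Section \ref{secpred} gives $S_n=O(n^\rho)$ a.s.
for every $\rho>\rho_\ell$.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

The first term in each maximum is the usual cost of learning a Lipschitz function. The
second term in (b) can be understood as follows. By time $n$, a heavy tailed noise forces
about $D^\kappa$ first visits to cells at distance $D=n^{1/(m+\kappa)}$. Each one starts
an excursion through unexplored cells. Under the best control, the excursion reaches the
height $H$ with probability about $(D/H)^{q(r)}$. The highest excursion has size
$D^{1+\kappa/q(r)}$, and it dominates the cost of the others.

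\begin{corollary}\label{cormom}
Let $d=1$, $1<r<2$, $\kappa\ge1$, $m>2$ and $m_\ell=\ell+\kappa(\ell/q(r)-1)$. If
$m>m_\ell$, the strategy of Section \ref{secpred} gives $S_n/n\to0$ a.s. under [A2] and
[A3]. If $m<m_\ell$, then for every strategy there are $f\in\cF_\kappa(r)$ and
$p\in\cP_m$ such that $S_n/n$ is unbounded with positive probability.
\end{corollary}

\begin{proof}
By Theorem \ref{thmpred}(b), $\rho_\ell<1$ in the first case and $\rho_\ell>1$ in the
second.
\end{proof}

\noindent{\bf Example 1 (continued).} For $r<1$ the regret exponent is
$\max\{1/3,3/(m+1)\}$, and every $m>2$ allows optimal tracking. For $1<r<2$ the critical
number of moments is $1+2/q(r)$. It starts from $3$ just above $r=1$, equals $5$ at
$r=\pi/\Gamma(3/4)^4\simeq1.393$, and tends to infinity as $r\to2$.

\section{Asymptotic properties of the KDE}

Let $K$ be a nonnegative Lipschitz kernel with compact support and integral one, and let
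$\alpha=1/(d+2)$. We apply the recursive KDE of \cite{HP} to residuals $\widehat\eps_k$
collected after stopping times $T_1<T_2<\cdots$. With $N=\#\{k:T_k<n\}$, put
\begin{equation}\label{kde}
\widehat p_n(y)=\frac1N\sum_{k=1}^Nk^{\alpha d}K\big(k^\alpha(\widehat\eps_k-y)\big),
\end{equation}
and $\widehat p_n=0$ if $N=0$.

\subsection{Strong consistency}

Here $T_0=0$, and $T_k$ is the first time after $T_{k-1}$ at which $\norm{X_t}\le1/k$. We
set $Y_k=X_{T_k+1}-U_{T_k}$ and $\widehat\eps_k=Y_k-\overline Y_{k-1}$, where
$\overline Y_{k-1}$ is the mean of $Y_1,\dots,Y_{k-1}$ and $\overline Y_0=0$.

\begin{theorem}\label{thmcons}
Let $m>2$, and consider the condition
\begin{equation}\label{cond}
\begin{cases}
(r,\gamma)\preceq(2,\pi^2/6)&\text{if } d=1,\\
(r,\gamma)\preceq(1,\pi^2/24)&\text{if } d=2,\\
(r,\gamma)\prec(1,0)&\text{if } d\ge3.
\end{cases}
\end{equation}
\begin{enumerate}
\item[(a)] If (\ref{cond}) holds, there is a strategy such that
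$\sup_y|\widehat p_n(y)-p(y)|\to0$ a.s., for all $f\in\cF(r,\gamma)$ and $p\in\cP_m$.
\item[(b)] If (\ref{cond}) fails, then for every strategy and every sequence of
estimators of $p(0)$, there are a $C^\infty$ function $f\in\cF(r,\gamma)$ and a density
$p\in\cP_m$ for which the estimators do not converge to $p(0)$ in probability.
\end{enumerate}
In the uncontrolled model, where $U_n=0$ is imposed, the same statements hold in every
dimension with (\ref{cond}) replaced by $(r,\gamma)\prec(1,0)$.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

The role of the dimension recalls the recurrence of Brownian motion. For $d\ge3$, the
function $\norm x^{2-d}$ is superharmonic and vanishes at infinity. This lets a drift of
random direction and of size slightly above $\norm x$ send the state to infinity,
whatever the control.

\subsection{Convergence rate}

Assume now [A3] with $r<r_d$. We use the strategy of Section \ref{secpred}, taking the
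one designed for $r=3/2$ if $d=r=1$. The $T_k$ are now the successive visits to $\cS_0$,
and $\widehat\eps_k=X_{T_k+1}-x^*_{T_k+1}$.

\begin{theorem}\label{thmrate}
Let $\kappa\ge1$ and $m>2$.
\begin{enumerate}
\item[(a)] If $r<r_d$, then for all $f\in\cF_\kappa(r)$ and $p\in\cP_m$, and some
constant $C$,
\[
\sup_y|\widehat p_n(y)-p(y)|=O\big(n^{-1/(d+2)}(\log n)^C\big)\quad\text{a.s.}
\]
\item[(b)] If $r>r_d$, then under no strategy is there an estimator of $p(0)$ which is
consistent in probability for all $f\in\cF_\kappa(r)$ and $p\in\cP_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

The exponent $1/(d+2)$ is the minimax exponent for a Lipschitz density when the
innovations themselves are observed.
\smallskip

\noindent{\bf Example 1 (continued).} The density is estimated at the rate $n^{-1/3}$, up
to logarithms, for all $r<2$, and cannot be consistently estimated for $r>2$. If $1<r<2$
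and $2<m<1/q(r)$, Corollary \ref{cormom} shows that no strategy keeps its average
prediction error bounded over the class. The two problems linked in \cite{HP} thus have
different thresholds in closed loop.

\section{Conclusion}

We have found the exact growth condition, in the two-parameter scale [A1], under which
the noise density of a controlled functional autoregression can be recovered. Under [A3]
and for $r\ne1$, we have also found the optimal exponent of the prediction errors. Three
cases are not settled here: this exponent for $r=1$, the same exponent for $\kappa<1$,
and the best rate for the density when $r=r_d$. The results concern models of order one
with a control acting on every coordinate, and the constants for $d\ge2$ refer to the
Euclidean norm.

\appendix
\newappendix

This appendix contains two technical lemmas. In all the proofs, $c$ and $C$ are positive
constants which may change from line to line.

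\begin{lemma}\label{lemkde}
Let $(\eps_k')$ be adapted to a filtration $(\cG_k)$, with $\eps'_k$ independent of
$\cG_{k-1}$ and of density $p\in\cP_m$. Let $\widehat\eps_k=\eps'_k+b_k$, where $b_k$ is
$\cG_{k-1}$-measurable and $\sum_{k\le N}\norm{b_k}=O(N)$ a.s. Then the right side
$\widetilde p_N(y)$ of (\ref{kde}) satisfies
\[
\sup_y|\widetilde p_N(y)-p(y)|
=O\Big(N^{-\alpha}\sqrt{\log N}+\frac1N\sum_{k\le N}\norm{b_k}\Big)\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
The conditional mean of the $k$th term is
\[
\int K(u)\,p(y-b_k+k^{-\alpha}u)\,du=p(y)+O(\norm{b_k}+k^{-\alpha}).
\]
The centered terms sum to a martingale $M_N(y)$. Since $p$ is bounded, its increments are
at most $B=CN^{\alpha d}$ and its total conditional variance is at most
$v=CN^{1+\alpha d}$. Freedman's inequality \cite{Fr} gives
$\PP(|M_N(y)|\ge x)\le2\exp(-x^2/(2v+2Bx))$. Apply it with
$x=AN^{1-\alpha}\sqrt{\log N}$ and $A$ large, on a grid of mesh $N^{-2}$ in the ball
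$\norm y\le N^2$. As $M_N$ is $CN^2$-Lipschitz, the Borel--Cantelli lemma proves the
claim on this ball.

Outside the ball, $\widetilde p_N$ vanishes for large $N$, because
$\max_{k\le N}\norm{\widehat\eps_k}=O(N)$. Moreover $p\ge p(y)/2$ on a ball of radius
$cp(y)\le1$ around $y$. For $\norm y>N^2$ this gives
$p(y)^{d+1}\le C\,\PP(\norm{\eps'_1}\ge N^2-1)\le CN^{-4}$, which is enough.
\end{proof}

\begin{lemma}\label{lemdrift}
Let $d\le2$ and $r=r_d$. Let $v(z)=\log\log z$, or $v(z)=-z^{-\beta}$ with $\beta>0$, and
put $V(t)=v(\log\max(t,e^3))$. Let $t\to\infty$, $z=\log t$, $q=v''(z)/v'(z)$ and
$G=g(t)+O(\sqrt t)$. If $\xi$ has law $\mu_q$ and $\eps$ has a fixed density in $\cP_m$,
then for both signs and uniformly in $\norm a\le1$,
\[
\E V\big(G\norm{a-\xi}\pm\norm\eps\big)-V(t)
=\frac{v'(z)}{r_d}\Big(\frac\gamma z+\gamma_d\,q+O(z^{-2})\Big).
\]
\end{lemma}

\begin{proof}
We have $q<0$ and $q=O(1/z)$. Uniformly in $q\in[-1/2,0)$ and $\norm a\le1$,
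\[
\PP(\norm{a-\xi}\le u)\le C\sqrt u .
\]
For $d=1$, this holds because the density is at most $C(1-\xi^2)^{-1/2}$. For $d=2$, use
rotation invariance if $\norm a\ge1/2$, and otherwise the uniform bound for the density
on $\norm\xi\le3/4$. Hence $Y=\log(G\norm{a-\xi}/t)$ is bounded above, and
$\PP(Y<-y)\le Ce^{-y/2}$.

The event $\Omega=\{Y\ge-z/4,\ \norm\eps\le\sqrt t\}$ has probability $1-O(t^{-1/8})$. The
variables $V(G\norm{a-\xi}\pm\norm\eps)$ and $(e^{qY}-1)/q$ have second moments $O(z^2)$.
By the Cauchy--Schwarz inequality, $\Omega^c$ contributes $O(zt^{-1/16})$ to their means.
On $\Omega$, the first variable equals $v(z+Y)+O(t^{-1/4})$. Both errors are negligible
compared with $v'(z)z^{-2}$.

By the choice of $q$, the functions $v(z+y)-v(z)$ and $v'(z)(e^{qy}-1)/q$ agree to second
order at $y=0$. Their third derivatives are $O(v'(z)z^{-2})$ on $|y|\le z/4$. Since
$\E|Y|^3=O(1)$, Proposition \ref{riesz} shows that the quantity to be computed is
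\[
v'(z)\Big(\frac{(G/t)^qc_q-1}q+O(z^{-2})\Big).
\]
It remains to use (\ref{expan}) and $\log(G/t)=\log r_d+\gamma/(r_dz)+O(z^{-2})$.
\end{proof}

\newappendix

This appendix proves Theorem \ref{thmpred}.

\subsection*{Upper bound}

Take $s=\ell$ in case (a), and any $s\in(0,q(r))$ in case (b). Let $n$ run through the
powers of $2$, and put $D=n^{1/(m+\kappa d)}$. We write $A_n\lesssim B_n$ when
$A_n=O(B_n(\log n)^C)$ a.s. By Markov's inequality and the Borel--Cantelli lemma, this
follows from the same bound on $\E A_n$, and then holds uniformly over $O(\log n)$ such
quantities.

\paragraph{Step 1: one-step bounds.}
If $t$ is not new, let $\bar\eps_t$ be the mean of the $\eps_{i+1}$ which enter
$\widehat f_t$. Otherwise let $\bar\eps_t=0$. Put
$\eta_t=C_0+\norm{\eps_{t+1}}+\norm{\bar\eps_t}$ with $C_0$ large. For a fixed cube $Q$,
the $\bar\eps_t$ with $Q_t=Q$ are Ces\`aro means, of distinct lengths, of the innovations
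that follow the visits to $Q$. The subcubes of a given depth are disjoint, and only
$O(\log n)$ depths occur before time $n$. Hardy's inequality therefore gives
\begin{equation}\label{hardy}
\E\sum_{t<n}\eta_t^m\le Cn\log n .
\end{equation}
If $t$ is not new, $X_t\in\cS_k$ and $Q_t$ has depth $j$, then by [A3]
\begin{equation}\label{old}
\norm{\pi_t}\le\frac{C2^{k-j}}{k+1}+\norm{\bar\eps_t},
\qquad\text{and so}\qquad \norm{X_{t+1}}\le\tfrac14\norm{X_t}+\eta_t .
\end{equation}
At all times, $\norm{X_{t+1}}\le\norm{\pi_t}+\eta_t$ and
$\norm{\pi_t}\le C(\norm{X_t}+\eta_t)$. Finally, there is $\lambda<1$ such that, for
large $n$ and at every new time,
\begin{equation}\label{new}
\E\big[\norm{\pi_t}^s\mid X_0,\dots,X_t\big]\le\lambda\max(\norm{X_t},D)^s .
\end{equation}
This is clear in case (a). In case (b), the ratio $a=f(x)/(r|x|+|x|^{1/2})$ lies in
$[-1,1]$ for large $|x|$. By Proposition \ref{riesz}, $\E(r|a-\xi_t|)^{q(r)}=1$. The
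strict Jensen inequality and compactness give $\sup_{|a|\le1}\E(r|a-\xi_t|)^s<1$, whence
(\ref{new}).

\paragraph{Step 2: large states.}
Let $\Sigma_n=\sum_{t\le n}\norm{X_t}^s\ind_{\{\norm{X_t}>D\}}$, which is integrable.
Choose $\delta\in(0,1/2)$ such that $\lambda'=\max(\lambda(1-\delta)^{-s},2^{-s})<1$. If
$\norm{X_{t+1}}>D$, one of the following holds:
\begin{itemize}
\item $\eta_t>\delta\norm{X_{t+1}}$, and then $\norm{X_{t+1}}^s\le CD^{s-m}\eta_t^m$;
\item $t$ is new and $\norm{X_{t+1}}\le\norm{\pi_t}/(1-\delta)$;
\item $t$ is not new and $\norm{X_{t+1}}\le\norm{X_t}/2$, so that $\norm{X_t}>D$.
\end{itemize}
At most $CD^{\kappa d}(\log n)^d$ cells meet the ball of radius $D$, and this bounds the
number of new times spent in it. Summing over $t$, and using (\ref{hardy}), (\ref{new})
and $nD^{-m}=D^{\kappa d}$, we get
\[
\E\Sigma_n\le\lambda'\,\E\Sigma_n+CD^{s+\kappa d}(\log n)^d .
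\]
Thus $\Sigma_n\lesssim D^{s+\kappa d}$. Call $t<n$ \emph{exceptional} if it is new or if
$\norm{X_t}>D$. There are $\lesssim D^{\kappa d}$ exceptional times. Since $s\le\ell$ and
$\eta_t^\ell\le D^\ell+D^{\ell-m}\eta_t^m$, their contribution to $S_n$ is
\begin{equation}\label{exc}
\lesssim\Sigma_n^{\ell/s}+D^{\ell+\kappa d}\lesssim D^{\ell+\ell\kappa d/s}.
\end{equation}

We also obtain $\max_{t\le n}\norm{X_t}\le4^L$ for large $n$, with a deterministic integer
$L=O(\log n)$. If $t\ge L$ and none of the $L$ times preceding $t$ is new, (\ref{old})
gives $\norm{X_t}\le1+2\max_{1\le i\le L}\eta_{t-i}$. Therefore, uniformly in
$R=2^k\le2D$,
\begin{equation}\label{occ}
\#\{t<n:\ X_t\in\cS_k\cup\cS_{k+1}\cup\cdots\}
\lesssim D^{\kappa d}+nR^{-m}\lesssim nR^{-m}.
\end{equation}

\paragraph{Step 3: the other times.}
Fix $R=2^k\le2D$ and put $\nu=nR^{-m-\kappa d}$, so that $\nu\ge c$. Let $I_k$ be the set
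of times $t\in[n/2,n)$ which are not new and satisfy $X_t\in\cS_k$. By (\ref{occ}),
$\#I_k\lesssim R^{\kappa d}\nu$.

Let $t\in I_k$. If the depth $j$ of $Q_t$ is the largest allowed by (\ref{depth}), then
$2^{-j}\le C\nu^{-1/(d+2)}$. Otherwise $X_t$ is the first state in its subcube of depth
$j+1$. For each $j$, this occurs $\lesssim R^{\kappa d}2^{jd}$ times, and
$2^{j(d-\ell)}\le2^{j(d+2-\ell)}\le C\nu^{1-\ell/(d+2)}$. So the $\ell$th powers of the
first term in (\ref{old}) sum to $\lesssim R^{\kappa d+\ell}\nu^{1-\ell/(d+2)}$.

The cubes $Q_t$, $t\in I_k$, belong to a deterministic family of
$\lesssim R^{\kappa d}\nu^{d/(d+2)}$ cubes. The innovations following the visits to a
fixed cube, completed by independent copies if necessary, are independent with density
$p$. The squared norms of their first $n$ Ces\`aro means have total expectation
$O(\log n)$. Hence
$\sum_{t\in I_k}\norm{\bar\eps_t}^2\lesssim R^{\kappa d}\nu^{d/(d+2)}$, and H\"older's
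inequality gives
$\sum_{t\in I_k}\norm{\bar\eps_t}^\ell\lesssim R^{\kappa d}\nu^{1-\ell/(d+2)}$.
Altogether,
\begin{equation}\label{shell}
\sum_{t\in I_k}\norm{\pi_t}^\ell
\lesssim R^{\kappa d+\ell}\big(nR^{-m-\kappa d}\big)^{1-\ell/(d+2)} .
\end{equation}
The right side is monotone in $R$, so it is at most
$C(n^{1-\ell/(d+2)}+D^{\ell+\kappa d})$. Summing over the shells and adding (\ref{exc}),
\[
S_n-S_{n/2}\lesssim n^{1-\ell/(d+2)}+D^{\ell+\ell\kappa d/s}.
\]
Sum over the dyadic blocks of time and, in case (b), let $s$ increase to $q(r)$. This
proves the upper bounds.

\subsection*{Lower bounds}

Fix a strategy. We draw $f$ at random in $\cF_\kappa(r)$, independently of the seed and
the noise. If $S_n=O(n^\rho)$ a.s. for every $f$, the same holds for the random $f$. To
prove $\rho\ge\rho'$, it is thus enough to show that $\PP(S_n\ge cn^{\rho'})\ge c$ for
infinitely many $n$.

\paragraph{Step 1: the exponent $1-\ell/(d+2)$.}
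Take standard Gaussian noise, a unit vector $u$, and a smooth $\chi$ with values in
$[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. With independent
uniform signs $\varsigma_{jk}$, put
\[
f(x)=u\sum_{j\ge1}j^{-2}2^{-j}\sum_{k\in\{0,\dots,2^j-1\}^d}\varsigma_{jk}\,\chi(2^jx-k).
\]
This function is $C^1$ with compact support. Fix $j$, and let $b=j^{-2}2^{-j}$ and
$n=2^{j(d+2)}$. Fix all the signs except $\varsigma_{jk}$, and let $P_\pm$ be the two
resulting laws of $(\omega,X_0,\dots,X_n)$. The transition densities are bounded, so the
Kullback divergence is at most $2b^2(1+Cn2^{-jd})=O(j^{-4})$. The total variation
distance is therefore $O(j^{-2})$.

Let $J_k=2^{-j}(k+[1/4,3/4]^d)$ and $1\le t<n$. On a path with $X_t\in J_k$, the two
values of $\pi_t$ differ by $2bu$, so one of them has norm at least $b$. On a path where
one value of $\pi_{t-1}$ has norm at most $1$, both conditional densities of $X_t$ exceed
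$c$ on $[0,1]^d$. Integrating against the minimum of the two laws up to time $t$,
\[
\sum_\pm P_\pm(X_t\in J_k,\ \norm{\pi_t}\ge b)
\ge c2^{-jd}\Big(\sum_\pm P_\pm(\norm{\pi_{t-1}}\le1)-O(j^{-2})\Big).
\]
Average over the signs and sum over $k$. For large $j$, this gives
$\PP(\norm{\pi_t}\ge b)+\PP(\norm{\pi_{t-1}}\ge b)\ge c$. The proportion of times $t<n$
with $\norm{\pi_t}\ge b$ thus has mean at least $c$. Hence
$\PP(S_n\ge cnb^\ell)\ge c$, and $\rho_\ell\ge1-\ell/(d+2)$.

\paragraph{Step 2: a random field.}
Divide each shell $\cS_k$ into dyadic cubes of side $2^{-\lceil k(\kappa-1)\rceil-1}$. For
such a cube $Q$, let $Q^*$ be the concentric cube of double side. The $Q^*$ have side at
most $1$ and bounded overlap. Let $\chi_Q$ be a translated and rescaled copy of a fixed
smooth function, equal to $1$ on $Q$ and supported in $Q^*$. Let $h$ be a smooth
$\mathbb Z^d$-periodic map into the closed unit ball, and let $\mu$ be the image by $h$ of
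the uniform law on $[0,1]^d$. With independent $\theta_Q$ uniform on $[0,1]^d$, put
\begin{equation}\label{field}
f(x)=r\langle x\rangle\,h(\Theta(x)),\qquad
\Theta(x)=\sum_Q\chi_Q(x)\theta_Q,\qquad\langle x\rangle=\sqrt{1+\norm x^2}.
\end{equation}
Since $\norm{\nabla\Theta(x)}\le C\langle x\rangle^{\kappa-1}$, we have
$f\in\cF_\kappa(r)$.

Say that $Q$ is \emph{exposed by time $t$} if $Q^*$ contains one of $X_0,\dots,X_t$. Let
$\cG_t$ be generated by $\omega,X_0,\dots,X_t$ and the $\theta_Q$ of the cubes exposed by
time $t-1$. Let $\cG_t^+$ contain in addition the $\theta_Q$ of the cubes exposed by time
$t$. The path is computed from exposed variables only. By induction, the unexposed
$\theta_Q$ thus remain independent and uniform given these $\sigma$-fields. Call $X_t$
\emph{fresh} if its cube is not exposed by time $t-1$. Then $\Theta(X_t)$ is uniform
modulo $1$, so that
\begin{equation}\label{fresh}
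\text{given $\cG_t$, if $X_t$ is fresh, }\ f(X_t)=r\langle X_t\rangle\zeta
\ \text{ with $\zeta$ of law $\mu$.}
\end{equation}

We may choose $\mu$ absolutely continuous, and weakly as close as we wish to any given law
on the unit ball. Indeed, represent that law by a measurable map on the torus. Its Fej\'er
means $h_1$ take values in the ball and converge to it in $L^1$. Now take
$h=(1-u)h_1+ud^{-1/2}(\sin2\pi\theta_i)_{i\le d}$ with $u>0$ small. The Jacobian of $h$ at
$0$ is a nonzero polynomial in $u$, so it does not vanish for small $u>0$. Being analytic
in $\theta$, the Jacobian is then nonzero almost everywhere. In Steps 3 to 5, $\mu$ is
absolutely continuous.

\paragraph{Step 3: fresh states cannot be avoided.}
Take $p(y)$ proportional to $\langle y\rangle^{-d-m'}$ with $m'>m$. Then $p\in\cP_m$ and
$\log p$ is Lipschitz. Fix $\delta\in(0,1/4)$, let $D\to\infty$, and put
\[
M=D^{\kappa d-\delta},\qquad n=\lceil MD^{m'}\rceil .
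\]
A cube is \emph{outer} if it lies in $\{\norm x\ge D\}$. Let $N_t$ be the number of outer
cubes exposed by time $t$, and let $O_t$ be the union of the other outer cubes. For large
$D$, $N_0=0$. Put $F_0=0$ and $F_t=\ind_{\{X_t\in O_{t-1}\}}$. Let $\sigma$ be the first
time with $N_t\ge M$. Because $\kappa\ge1$, we have for $t<\sigma$
\begin{equation}\label{vol}
\operatorname{vol}\big(\{\norm x\ge D\}\setminus O_t\big)
\le CD^{d-1}+CMD^{(1-\kappa)d}=o(D^d).
\end{equation}

Given $\cG_t^+$, the density of $X_{t+1}$ is a translate of $p$. It gives $Q^*$ at most
$C$ times the mass of $Q$. By (\ref{vol}), when $t<\sigma$, the ball of radius $2D$ around
its center meets $O_t$ in a volume at least $cD^d$. Hence
\[
\E[N_{t+1}-N_t\mid\cG_t^+]\le C\,\E[F_{t+1}\mid\cG_t^+],\qquad
\E[F_{t+1}\mid\cG_t^+]\ge cD^{-m'}\ \text{ on }\{t<\sigma\}.
\]
Let $\tau$ be a stopping time of $(\cG_t^+)$. Put $\bar\tau=\min(\tau,\sigma,n)$ and
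$\Lambda=\E\sum_{t\le\bar\tau}F_t$. Summing the two inequalities over $t<\bar\tau$ gives
$\E N_{\bar\tau}\le C\Lambda$ and $\E\bar\tau\le CD^{m'}\Lambda$. If $\tau\ge n$, then
$N_{\bar\tau}\ge M$ or $\bar\tau=n$. Thus $\PP(\tau\ge n)\le C\Lambda/M$, and
\begin{equation}\label{key}
\Lambda=O(D^{\kappa d-2\delta})\quad\Longrightarrow\quad\PP(\tau<n)\to1 .
\end{equation}

\paragraph{Step 4: case (a).}
By (\ref{fresh}), there is $c_1>0$ such that $\PP(\norm{\pi_t}\ge c_1D\mid\cG_t)\ge1/2$ on
$\{F_t=1\}$. Let $\tau$ be the first $t$ such that at least $D^{\kappa d-2\delta}$ times
$i\le t$ satisfy $F_i=1$ and $\norm{\pi_i}\ge c_1D$. Since $\{t\le\bar\tau\}\in\cG_t$, we
have $\Lambda\le2(D^{\kappa d-2\delta}+1)$. By (\ref{key}),
$S_n\ge cD^{\ell+\kappa d-2\delta}$ with probability tending to one. Letting
$\delta\to0$ and $m'\to m$ gives $\rho_\ell\ge(\ell+\kappa d)/(m+\kappa d)$.

\paragraph{Step 5: cases (b) and (c).}
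Take $s\in(q(r),1)$ in case (b), and any $s\in(0,1)$ in case (c). We can choose $h$ so
that
\begin{equation}\label{expand}
\lambda:=\inf_{w\in\R^d}\ r^s\int\min(\norm{\zeta-w},2)^s\,\mu(d\zeta)>1 .
\end{equation}
Indeed, by projection it suffices to consider $\norm w\le1$, where the truncation has no
effect. For $d=1$, the law $\mu_s$ gives the value $r^sc_s>1$. For $d\ge2$, the law
$\mu_\circ$ gives at least $r^s>1$, by (\ref{logpot}) and Jensen's inequality. The
integrands are bounded and equicontinuous, so the inequality survives the approximation
of Step 2.

Let $H=D^{1+(\kappa d-2\delta)/s}$, and let $\tau$ be the first time with
$\norm{X_t}\ge H$. Put
\[
W_t=F_t\,\big(\min(\norm{X_t},2rH)^s-D^s\big),\qquad\text{so that}\quad
0\le W_t\le(2rH)^s .
\]
Consider the event $\{F_t=1,\ t<\bar\tau\}$. It belongs to $\cG_t$, because $\tau$ and
$\sigma$ depend only on the states. On this event, let
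$Z=\min(\norm{X_{t+1}},2r\norm{X_t})^s$. By (\ref{fresh}) and (\ref{expand}), applied
conditionally on $\eps_{t+1}$, we have $\E[Z\mid\cG_t]\ge\lambda\norm{X_t}^s$. Moreover,
\[
W_{t+1}\ge Z-D^s-Z\,\ind_{\{\norm{X_{t+1}}\ge D,\ X_{t+1}\notin O_t\}} .
\]
The set $O_t$ is $\cG_t$-measurable. By (\ref{fresh}), (\ref{vol}) and the absolute
continuity of $\mu$, the event in the indicator has conditional probability $o(1)$,
uniformly. Hence, for large $D$,
\[
\E[W_{t+1}\mid\cG_t]\ge(\lambda-o(1))\norm{X_t}^s-D^s\ge W_t+cD^s .
\]
When $F_t=0$, we simply have $W_{t+1}\ge0=W_t$. Summing over $t<\bar\tau$ gives
$cD^s(\Lambda-1)\le(2rH)^s$, that is, $\Lambda=O(D^{\kappa d-2\delta})$.

By (\ref{key}), the state reaches the norm $H$ before time $n$ with probability tending to
one. On the other hand,
$\PP(\max_{t\le n}\norm{\eps_t}>H/3)\le CnH^{-m'}\to0$. So $S_n\ge(H/2)^\ell$ with
probability tending to one. Letting $\delta\to0$ and $m'\to m$,
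\[
\rho_\ell\ge\frac{\ell+\ell\kappa d/s}{m+\kappa d}.
\]
Let $s$ decrease to $q(r)$ in case (b), and to $0$ in case (c). Theorem \ref{thmpred} is
proved. \qed

\newappendix

This appendix proves Theorems \ref{thmcons} and \ref{thmrate}. We use L\'evy's form of the
Borel--Cantelli lemma: for adapted events whose conditional probabilities have an
infinite sum, the number of occurrences is a.s. equivalent to the partial sums of these
probabilities.

\paragraph{Proof of Theorem \ref{thmcons}(a).}
If $(r,\gamma)\prec(1,0)$, in any dimension, take $U_n=0$ and $V(t)=t$. Since
$g(t)-t\to-\infty$,
\begin{equation}\label{super}
\E[V(\norm{X_{n+1}})\mid X_0,\dots,X_n]\le V(\norm{X_n})
\quad\text{when $\norm{X_n}$ is large.}
\end{equation}
If $d\le2$, it suffices to treat the largest class, $(r,\gamma)=(r_d,\gamma_d)$. Put
$t=\norm{X_n}$ and $z=\log t$. Set $U_n=0$ if $t\le e^{10}$, and otherwise
\[
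U_n=-G\xi,\qquad G=g(t)+\sqrt t,\qquad
\xi\text{ drawn from }\mu_q,\qquad q=-\frac1z-\frac1{z\log z}.
\]
For large $t$, the vector $a=f(X_n)/G$ is in the unit ball, and
$\norm{X_{n+1}}\le G\norm{a-\xi}+\norm{\eps_{n+1}}$. Apply Lemma \ref{lemdrift} with
$v(z)=\log\log z$. The bracket equals $-\gamma_d/(z\log z)+O(z^{-2})$, so (\ref{super})
holds again.

In both cases $V$ is nonnegative and tends to infinity. Started at any time and stopped on
entering a large ball, $V(\norm{X_n})$ is a nonnegative supermartingale, hence converges.
Therefore $\liminf\norm{X_n}<\infty$ a.s. Now $f(X_n)+U_n$ is bounded when $X_n$ is
bounded, and $p$ is positive and continuous. By L\'evy's lemma, all the $T_k$ are finite.

The variables $\eps'_k=\eps_{T_k+1}$ are independent with density $p$, and
$f(X_{T_k})\to f(0)$. Thus $b_k=f(X_{T_k})-\overline Y_{k-1}\to0$ a.s., and Lemma
\ref{lemkde} concludes. \qed

\paragraph{Proof of Theorem \ref{thmrate}(a).}
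Apply (\ref{occ}) to the shells beyond the radius $n^\delta$, and (\ref{shell}) with
$\ell=1$ to the other shells. There are also $\lesssim D^{\kappa d}$ new times. For small
$\delta>0$, it follows that only $o(n)$ times $t<n$ satisfy $\norm{\pi_t}>1$. Whenever
$\norm{\pi_t}\le1$, the next state falls in $\cS_0$ with conditional probability at least
$c$. By L\'evy's lemma, $T_N=O(N)$ a.s.

We have $\widehat\eps_k=\eps_{T_k+1}+\pi_{T_k}$, and only finitely many $T_k$ are new. So
(\ref{shell}) with $R=\ell=1$ gives
$\sum_{k\le N}\norm{\pi_{T_k}}=O(N^{1-\alpha}(\log N)^C)$ a.s. Lemma \ref{lemkde}
concludes. \qed

\paragraph{A common argument for the negative results.}
Fix a strategy. Let $p_0$ be the standard Gaussian density and $p_1=p_0*\mu_\circ$. Both
belong to $\cP_m$, and $p_1(0)<p_0(0)$. Given a function $\Phi$ and independent
identically distributed variables $Z_n$, let $P^*$ be the law of $(\omega,(X_n))$ for the
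auxiliary process
\begin{equation}\label{aux}
X_{n+1}=\Phi(X_n,Z_n)+U_n+\eps_{n+1},\qquad\eps_n\text{ of density }p_1 .
\end{equation}
We shall build random functions $f_0,f_1$ in the class considered. Let $P_i$ be the law of
$(\omega,(X_n))$ in model (\ref{model}) with $(f_i,p_i)$, averaged over $f_i$. We shall
also find decreasing events $A_n$, depending on $X_0,\dots,X_n$, with two properties.
\begin{enumerate}
\item[(i)] On $A_n$, the conditional law of $X_{n+1}$ given $(\omega,X_0,\dots,X_n)$ is
the same under $P_0$, $P_1$ and $P^*$.
\item[(ii)] The event $A=\bigcap_nA_n$ satisfies $P^*(A)>0$.
\end{enumerate}
By (i) and induction, the three laws coincide on $A_n$ up to time $n+1$, and so they
coincide on $A$. An estimator that is consistent for every $(f,p)$ converges to $p_i(0)$
in $P_i$-probability, by dominated convergence. On $A$, it would converge in
$P^*$-measure to two different limits. This contradicts (ii).

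\paragraph{Proof of Theorem \ref{thmrate}(b).}
Let $f_1$ be the field (\ref{field}) with $h=h_0$. Let $f_0=f_1+h_0\circ\Theta'$, where
$\Theta'$ is an independent copy of $\Theta$. Both belong to $\cF_\kappa(r)$. Take
$\Phi(x,Z)=r\langle x\rangle Z$ with $Z$ of law $\mu_\circ$. Let $A_n$ be the event that
$X_0,\dots,X_n$ are at mutual distances greater than $\sqrt d$. On $A_n$ the state $X_n$
is fresh, so (i) follows as in (\ref{fresh}).

To check (ii), let $\norm w\le1$ and $Y=\log(r\norm{Z-w})$. By (\ref{logpot}),
$\E Y\ge\log(r/r_d)>0$. Since $\PP(\norm{Z-w}\le u)\le C\sqrt u$, we get
$\E e^{-sY}\le1-s\log(r/r_d)+Cs^2=:\lambda<1$ for a small $s>0$. By projection, this holds
for all $w\in\R^d$. Hence, under $P^*$ and for every point $y$ determined by the past,
\[
\E\big[\norm{X_{n+1}-y}^{-s}\mid\omega,X_0,\dots,X_n\big]\le\lambda\norm{X_n}^{-s}.
\]
Use this with $y=0$ and with $y=X_i$, $i\le n$. Given $X_1$, the probability that
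$\norm{X_{n+1}-X_i}\le\sqrt d$ for some $n\ge1$ and some $i\le n$ is at most
$C\norm{X_1}^{-s}\sum_n(n+1)\lambda^n$. This is less than one for large $\norm{X_1}$. As
$X_1$ has full support, (ii) follows. \qed

\paragraph{Proof of Theorem \ref{thmcons}(b).}
We first find a function $\Phi$, smooth in $x$ and with $\norm{\Phi(x,Z)}\le g(\norm x)+C$,
such that the escape event $B=\{\norm{X_n}\to\infty\}$ has positive $P^*$-probability. By
monotonicity of the classes, three cases suffice.

\smallskip
\noindent$\bullet$ \emph{No control and $(r,\gamma)=(1,0)$.} Take $\Phi(x,Z)=x+u$ with
$u\ne0$, and apply the law of large numbers.

\smallskip
\noindent$\bullet$ \emph{$d\ge3$ and $(r,\gamma)=(1,0)$.} Take
$\Phi(x,Z)=\langle x\rangle Z$ with $Z$ uniform on the unit sphere. Newton's formula
$\E\norm{RZ+w}^{2-d}=\max(R,\norm w)^{2-d}$ gives
\[
\E\big[\norm{X_{n+1}}^{2-d}\mid\omega,X_0,\dots,X_n\big]\le\langle X_n\rangle^{2-d}.
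\]
So $(\norm{X_n}^{2-d})_{n\ge1}$ is a positive supermartingale, and
$\sum_{n\ge1}(\norm{X_n}^{2-d}-\langle X_n\rangle^{2-d})<\infty$ a.s. The terms are
bounded below on bounded sets, hence $P^*(B)=1$.

\smallskip
\noindent$\bullet$ \emph{$d\le2$, $r=r_d$ and $\gamma>\gamma_d$.} Choose $\beta>0$ with
$\gamma>(1+\beta)\gamma_d$. Write $\mu_q$ as the law of $\Xi(q,Z)$, by multiplying a
uniform direction by the radial quantile function of $\mu_q$ at a uniform point of
$(0,1)$. This map is smooth in $q$, by the implicit function theorem. For large
$\norm x$, put
\[
\Phi(x,Z)=g(\norm x)\,\Xi\Big(-\frac{1+\beta}{\log\norm x},\,Z\Big),
\]
and extend it to $\R^d$ with a smooth cutoff. For large $\norm{X_n}$, write
$\Phi(X_n,Z_n)=G\xi$ with $G=g(\norm{X_n})$. Let $a$ be the projection of $-U_n/G$ on the
unit ball. Then $\norm{X_{n+1}}\ge G\norm{a-\xi}-\norm{\eps_{n+1}}$.

Apply Lemma \ref{lemdrift} with $v(z)=-z^{-\beta}$. As long as $\norm{X_n}$ exceeds some
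$R>e^3$, the positive process $-V(\norm{X_n})$ is a supermartingale, with conditional
decrement at least $c(\log\norm{X_n})^{-\beta-2}$. The event $\norm{X_1}>R$ has positive
probability. On it, the conditional probability of ever entering the ball of radius $R$
is at most $(\log R/\log\norm{X_1})^\beta<1$. If this does not happen, the decrements are
summable, so $\norm{X_n}\to\infty$. Hence $P^*(B)>0$.

\smallskip
It remains to replace the variables $Z_n$ by a function fixed in advance. Tile $\R^d$ by
unit cubes $\Delta_1,\Delta_2,\dots$, placed so that $x_0$ lies on no face of any of their
dyadic subcubes. Under $P^*$, the states are a.s. distinct and lie on no such face. On
$B$, each $\Delta_i$ contains finitely many of them.

We can therefore divide $\Delta_i$ into finitely many small dyadic cubes $Q$, and then
choose smooth functions $0\le\chi_Q\le1$ supported in their interiors, so that the
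following event has $P^*$-probability at most $2^{-i-1}P^*(B)$: the event $B$ occurs, and
some $Q\subset\Delta_i$ contains either two states or a state at which $\chi_Q<1$. Let
$A_n$ be the event that $X_0,\dots,X_n$ lie in distinct cubes $Q$, at points where
$\chi_Q=1$. Then $P^*(A)\ge P^*(B)/2$, which is (ii).

Finally, take independent copies $Z_Q$ of $Z_0$ and independent $\zeta_Q$ of law
$\mu_\circ$. Put
\[
f_1(x)=\sum_Q\chi_Q(x)\,\Phi(x,Z_Q),\qquad f_0(x)=f_1(x)+\sum_Q\chi_Q(x)\,\zeta_Q .
\]
The sums are locally finite and the supports are disjoint, so $f_0$ and $f_1$ are
$C^\infty$ members of $\cF(r,\gamma)$. On $A_n$, the pair $(Z_Q,\zeta_Q)$ attached to the
cube of $X_n$ has not been used before time $n$. Since $p_1=p_0*\mu_\circ$, the next state
has the law given by (\ref{aux}) under both $P_0$ and $P_1$. This is (i), and Theorem
\ref{thmcons} is proved. \qed

\end{document}
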